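# Noisy Leaf Matching with Enough Trees Rivals Semidefinite Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Leaf matching embeds a network in a product of complete trees by moving nodes along a sparse navigation graph. Nothing has been known about the quality of the embedding it finds. We prove a global guarantee for a noisy version that is given more trees and a larger score scale than its benchmark. Consider any observations with bounded weighted degree and any convex, Lipschitz and smooth losses. From any initialization, the search comes within $\varepsilon$, in expectation, of the best Euclidean embedding with squared norms at most $R$, in any dimension. The number of trees, the score scale and the degree of the navigation graph are polynomial in $R$, $1/\varepsilon$ and the tree depth, and do not depend on the number of nodes. Up to the same polynomial factors, the number of epochs is at most the number of nodes, and against a modular benchmark it is at most the size of the largest module. The proof needs neither a planted model nor mixing of the search. After high-degree nodes are split, it yields a distribution-free link predictor with nearly linear sample complexity. Purely greedy search can get stuck with any number of trees.

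## 1. Introduction

Link prediction is usually solved by fitting an embedding to the observed pairs. Gao et al. (2025) proposed a discrete target for this fit, the complete-tree (CT) space, in which every node occupies one leaf in each of $n$ trees. Their sample bounds compare training loss with test loss. Such bounds yield a good predictor only if the training loss can actually be made small.

For that task they introduced leaf matching, which moves nodes greedily along a small-world graph on the leaves. They infer fast convergence from the routing theorem of Kleinberg (2001). That theorem concerns one walker and one fixed target. In an embedding, each node is pulled by many conflicting targets, all of which move. The objective contains Max-Cut already for one tree of depth one. This leaves open whether local moves in a discrete space can learn anything on a general network.

We show that they can. Our benchmark is the semidefinite program over all Gram matrices with diagonal at most $R$, which includes every sum of hierarchies of total depth at most $R$. We let the search accept some uphill moves, and we give it polynomially more trees and a polynomially larger score scale.

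The key observation is a dichotomy for each tree. If many nodes strongly prefer some proposed leaves to others, the tree is correlated with the current residuals. If few do, a covariance inequality shows that *no* matrix in the benchmark class is correlated with those residuals. In both cases, convexity bounds the excess loss. Both statements need only approximate detailed balance at single sites, which holds long before the search mixes.

Our contributions are as follows.

1. **Theory.** For convex, Lipschitz and smooth losses on instances of bounded weighted degree, overparameterized noisy search matches the semidefinite benchmark up to $\varepsilon$. This holds in every finite space whose proposals satisfy a balance condition (Theorem 4.2).
2. **Algorithm.** One fixed sparse Kleinberg graph supplies such proposals in the CT space (Theorem 4.6). The number of epochs is governed by the size of the modules to be matched. Greedy search has no such guarantee (Proposition 4.7).
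3. **Learning.** With node splitting, the search learns from any distribution of labeled pairs, using $v\cdot\mathrm{poly}(R,H,1/\varepsilon,\log v)$ samples for $v$ nodes and depth $H$ (Theorem 5.1).

## 2. Related Work

### 2.1. Local Methods for Semidefinite Programs

The factorization of Burer & Monteiro (2003) has a benign landscape at large rank for generic costs (Boumal et al., 2016). Mei et al. (2017) bound the gap between any local optimum of rank $k$ and the semidefinite optimum. Li & Erdogdu (2020) analyze Langevin dynamics on the same manifold. These results use tangent directions and Hessians, which finite spaces lack. Our Lemmas 4.3 and 4.4 play the role of the inequality of Mei et al.

### 2.2. Markov Chains That Do Not Mix

The closest work is that of Liu et al. (2024), who introduced locally stationary distributions. Balasubramanian et al. (2022) treat a continuous analogue. Lemma 3.1 is a form of their entropy argument. Liu et al. apply it to triangle-free graphs, spiked matrices and stochastic block models, and ask what Glauber dynamics can do beyond average-case models. We make no structural assumption beyond the degree bound.

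We use antisymmetric test functions as in Stein's method of exchangeable pairs (Chatterjee, 2007). The idea behind Lemma 4.4 is the classical identity equating the mean Hessian of a potential with the covariance of its gradient.

### 2.3. Norm-Constrained Link Prediction

Our benchmark is the positive semidefinite part of a max-norm ball (Srebro & Shraibman, 2005; Cai & Zhou, 2013). A convex solver attains it directly, with better polynomial factors than ours. What is new here is that single-node moves in a discrete space attain it too.

## 3. Preliminaries

We first describe the objective and the benchmark, then the search, and then the one property of its output that we use. Throughout, $C$ and $O(\cdot)$ hide absolute constants, and $\|K\|$ is the operator norm.

### 3.1. Link Prediction as Loss Minimization

An *instance* has a set $V$ of $v$ nodes and a finite list $E$ of observations. Each observation is a pair $e=\{u,w\}$ of distinct nodes, with a weight $\omega_e\ge0$ and a loss $\ell_e:\mathbb R\to\mathbb R$. We assume

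$$\sum_{e\ni u}\omega_e\le1\ \text{ for all }u,\qquad |\ell_e'|\le1,\qquad 0\le \ell_e''\le1. \tag{1}$$

The logistic loss with any fixed offset qualifies. The training loss of scores $z=(z_e)$ is

$$L(z)=\frac1v\sum_e\omega_e\ell_e(z_e).$$

On a regular graph with weights $1/\text{degree}$, this is half the average loss.

The benchmark class is $\mathcal K_R=\{K\succeq0: K_{uu}\le R\text{ for all }u\}$, with scores $K_e=K_{uw}$. It contains every *modular* matrix

$$K=\sum_{A\subseteq V}\alpha_A\mathbf 1_A\mathbf 1_A^\top,\qquad \alpha_A\ge0,\qquad \sum_{A\ni u}\alpha_A\le R\ \text{ for all }u. \tag{2}$$

The modules $A$ may be nested or overlapping. In particular, they may be the subtrees of several weighted trees of arbitrary shape.

### 3.2. Local Search in a Finite Space

Let $\Omega$ be a finite set with a symmetric similarity $\kappa:\Omega^2\to[-H,H]$, where $H\ge1$. An embedding $x$ assigns a point $x_u^j\in\Omega$ to each *site* $(u,j)\in V\times[n]$. Given a scale $B$ and an inverse temperature $\beta$, its scores and energy are

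$$z_e(x)=\frac Bn\sum_{j=1}^n\kappa(x_u^j,x_w^j),\qquad U(x)=\frac{\beta nv}{B}\,L(z(x)).$$

**Algorithm 1 (Noisy local search).** The input is an instance, a symmetric stochastic matrix $P$ on $\Omega$, a time $T$ and any initial embedding.

1. Give every site an independent Poisson clock of rate one. One unit of time is an *epoch*.
2. When a site at position $a$ rings, form $x'$ by moving it to a point drawn from $P(a,\cdot)$.
3. Accept the move with probability $1/(1+e^{U(x')-U(x)})$.
4. Output the state $X$ at a uniformly random time in $[0,T]$.

The acceptance rule is that of Barker (1965).

### 3.3. Local Stationarity

Let $Q$ be a symmetric stochastic matrix with $P(a,a')\ge qQ(a,a')$ for all $a\ne a'$, where $q>0$. It appears only in the analysis. For a site $i$, let $X^i$ be $X$ with site $i$ redrawn from $Q(X_i,\cdot)$, and put

$$r_i=\tanh\frac{U(X^i)-U(X)}2.$$

**Lemma 3.1.** *There are numbers $\delta_i\ge0$ with*

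$$\frac1{nv}\sum_i\delta_i^2\le\frac{2(\ln|\Omega|+\beta H)}{qT} \tag{3}$$

*such that every function $G$ with $G(x,x')=-G(x',x)$ satisfies*

$$\big|\mathbb E[(1-r_i)\,G(X,X^i)]\big|\le\delta_i\,\big(\mathbb E\,G(X,X^i)^2\big)^{1/2}. \tag{4}$$

## 4. Theoretical Bounds for Local Search

Section 4.1 treats a general finite space. Section 4.2 applies the result to the CT space with a sparse navigation graph. Section 4.3 shows that greedy moves do not suffice. All proofs are in Appendix A.

### 4.1. Bound for a Finite Space

We need proposals that favor no point on average and that can express one contrast.

**Definition 4.1. Balanced Proposal.** The matrix $Q$ is *$\eta$-balanced* if there are $\sigma:\Omega\to[-1,1]$ and $\lambda\ge1/2$ with the following property. For all $a,c\in\Omega$ and independent $a'\sim Q(a,\cdot)$, $c'\sim Q(c,\cdot)$,

$$|\mathbb E\,\kappa(a',c)|\le\eta,\qquad |\mathbb E\,\sigma(a')\sigma(c')\kappa(a',c')-\lambda|\le\eta .$$

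If $\kappa$ has zero row sums and a positive eigenvalue, the uniform proposal is $0$-balanced after $\kappa$ is rescaled. In a space with a transitive isometry group, any function of the distance has zero row sums once a constant is subtracted.

Given $R\ge1$ and $0<\varepsilon\le1$, fix

$$\beta=\frac R\varepsilon,\qquad B=\frac{R^3H^2}{\varepsilon^2},\qquad \eta=\frac\varepsilon B,\qquad n\ge\frac{B^2H^2}{\varepsilon}. \tag{5}$$

None of these depends on the instance.

**Theorem 4.2.** *Assume (1) and (5). Suppose that $P\ge qQ$ off the diagonal for some $\eta$-balanced $Q$, and that $T\ge H^2(\ln|\Omega|+\beta H)/(q\eta^2)$. Then, from every initial embedding and for every $K\in\mathcal K_R$,*

$$\mathbb E\,L(z(X))\le L(K)+C\varepsilon+C\,\frac{(\ln|\Omega|+H)\,\|K\|}{qT}.$$

The proof examines one coordinate $j$ at a time. Write $a_u=X_u^j$, and abbreviate the site $(u,j)$ to $u$. Let $z_e^-$ be the score with coordinate $j$ left out. Define

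$$J_e=-\ell_e'(z_e^-),\qquad W_e(a,c)=\frac nB\Big[\ell_e(z_e^-)-\ell_e\big(z_e^-+\tfrac Bn\kappa(a,c)\big)\Big].$$

The *residual* $J_e$ and the interaction $W_e$ depend only on the other coordinates. Up to a term that also depends only on those, $U(X)=-\beta\sum_e\omega_eW_e(a_u,a_w)$. Taylor's theorem and (5) give

$$|J_e|\le1,\qquad |W_e|\le H,\qquad |W_e-J_e\kappa|\le\eta. \tag{6}$$

Define

$$g=\frac1v\sum_e\omega_e\,\mathbb E[J_e\kappa(a_u,a_w)],\qquad h=\frac1v\sum_e\omega_eK_e\,\mathbb EJ_e,$$

$$\rho_u^2=\mathbb E\,r_u^2,\qquad \rho^2=\frac1v\sum_u\rho_u^2,\qquad \delta^2=\frac1v\sum_u\delta_u^2 .$$

Thus $g$ and $h$ are the correlations of the residuals with coordinate $j$ and with the benchmark. The number $\rho$ measures how strongly nodes prefer one position to another. The next two lemmas use only (1), (4), (6), balance and $\beta\ge1$.

**Lemma 4.3.** $\;g\ge\rho^2/\beta-H\delta-\tfrac32\eta$.

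**Lemma 4.4.** $\;h\le C\big(R/\beta+RH(\rho+\delta)+R\eta+\delta^2\|K\|/\beta\big)$.

The lemmas already have a consequence for a single binary coordinate.

**Corollary 4.5.** *There are absolute constants $c,C_1,C_2>0$ with the following property. Let a $d$-regular graph have a cut containing at least a fraction $1/2+\gamma$ of its edges, where $\gamma>0$. Run Glauber dynamics for the antiferromagnetic Ising model at inverse temperature $C_1/(\gamma d)$, from any state, for a uniformly random time up to $C_2(v/\gamma+\gamma^{-7})$ epochs. The expected fraction of edges cut is at least $1/2+c\gamma^3$.*

The gain does not decay with $d$. For comparison, Liu et al. (2024) obtain $1/2+\Omega(1/\sqrt d)$ on triangle-free graphs.

### 4.2. Bound for the Complete-Tree Space

Let $\Omega=\{0,1\}^H$ be the leaves of a complete binary tree. Let $S(a,c)$ be the length of the common prefix of two leaves, and put

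$$\kappa=S-(1-2^{-H}).$$

Then $z_e$ is a decreasing affine function of the CT distance of Gao et al. (2025).

Following Kleinberg (2001), build a *computation graph* on $\Omega$. Join two leaves whose lowest common ancestor has height $t$ with probability $\min(1,k2^{-t})$, independently for all pairs. Let $P(a,a')$ be the reciprocal of the maximum degree on each edge, and put the remaining mass on the diagonal. We call Algorithm 1 with this $P$ *noisy leaf matching*.

**Theorem 4.6.** *Assume (5), and let $k\ge CH^3/\eta^2$. With probability at least $0.99$, the computation graph has maximum degree at most $kH$ and has the following property. For every instance satisfying (1), every initial embedding, every $T\ge2\beta H^4/\eta^2$ and every $K\in\mathcal K_R$, noisy leaf matching satisfies*

$$\mathbb E\,L(z(X))\le L(K)+C\varepsilon+\frac{CH^2\|K\|}{T}.$$

We always have $\|K\|\le Rv$, so $v\cdot\mathrm{poly}(R,H,1/\varepsilon)$ epochs suffice against the whole class.

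If $K$ has the form (2) and its modules have at most $s$ nodes, its row sums give $\|K\|\le Rs$. In that case **$s\cdot\mathrm{poly}(R,H,1/\varepsilon)$ epochs suffice, however large the network is.** The guarantee therefore climbs a latent hierarchy from the bottom. At time $T$ it covers every truncation of the hierarchy to modules of size at most $T/\mathrm{poly}(R,H,1/\varepsilon)$.

### 4.3. Failure of Greedy Moves

**Proposition 4.7.** *For all $H$, $n$ and $B>0$, there is a regular instance with logistic losses that has both of the following properties.*

1. *For every $R$, some $K\in\mathcal K_R$ has average loss at most $e^{-R}$.*
2. *Some CT embedding has average loss above $1/2$, and moving any one node, in any number of trees, strictly increases that loss.*

Adding trees therefore does not remove bad local minima.

## 5. Link Prediction by Noisy Leaf Matching

### 5.1. Learning Method

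Let labeled pairs $(e,y)$ be drawn independently from an arbitrary distribution. Let each loss $\ell(\cdot\,;e,y)$ satisfy the derivative bounds in (1). The risk of scores $z$ is $\mathcal R(z)=\mathbb E\,\ell(z_e;e,y)$.

The distribution may have hubs. We split them into copies, a standard degree reduction (Trevisan, 2001). Fix a computation graph with the property in Theorem 4.6, and put $N=\lceil C\ln(2vBH/\varepsilon)\rceil$.

**Algorithm 2 (Learning with node splitting).**

1. Draw $vN$ pairs. If $u$ occurs in $N_u$ of them, create $c_u=1+\lfloor N_u/N\rfloor$ copies of $u$.
2. Draw $m=\lceil v(N+B^2H^3/\varepsilon^2)\rceil$ fresh labeled pairs. Replace each endpoint by a uniformly random copy, and give each pair weight $v/(4m)$.
3. If these weights satisfy (1), run noisy leaf matching on the copies. Otherwise embed the copies arbitrarily.
4. Give each node the position of one of its copies, chosen uniformly and independently. Output the resulting CT embedding $f$.

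### 5.2. Sample Complexity

Let $\mu_u$ be the probability that a random pair contains $u$. Put $D=\mathrm{diag}(\sqrt{1+v\mu_u})$.

**Theorem 5.1.** *Assume (5) and $T\ge2\beta H^4/\eta^2$. For every distribution and every $K\in\mathcal K_R$, Algorithm 2 satisfies*

$$\mathbb E\,\mathcal R(z(f))\le\mathcal R(K)+C\varepsilon+\frac{CH^2\|DKD\|}{T}.$$

*Moreover, $\|DKD\|\le3Rv$.*

**Corollary 5.2.** *Suppose that two nodes are linked exactly when their distance in an unknown CT embedding is at most an unknown threshold. Suppose that this embedding has $n_0$ trees of depth $H_0$, with any branching number. Fix any $H\ge1$, and put $p=\mathrm{poly}(n_0,H_0,H,1/\varepsilon,\log v)$. For every distribution of pairs, Algorithm 2 with a logistic loss uses $vp$ samples and $vp$ epochs and returns a CT distance rule with expected classification error $O(\varepsilon)$.*

**Scalability.** If the scores are cached, one epoch takes $O(n(v+m))$ evaluations of similarities and losses in expectation. When $R$, $H$ and $1/\varepsilon$ are polylogarithmic in $v$, the total time is therefore $\tilde O(v^2)$. If also $\mu_u=O(1/v)$ for all $u$, time $\tilde O(vs)$ suffices against benchmarks (2) with modules of size at most $s$.

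## 6. Conclusion and Discussion

With noise, more trees and a larger score scale, local moves along one sparse navigation graph compete with all bounded-norm Euclidean embeddings. Symmetry enters by making a random proposal neutral toward every leaf. Modularity enters through the running time.

The result has several limits. It does not cover the exact procedure of Gao et al. (2025), which uses a loss that is not convex in the distance and injects noise by rewiring edges. Our polynomial factors are far above the dimensions used in their experiments. The theorems hold at every depth, including $H=1$, so they do not show that depth helps the optimizer. Finally, we obtain polylogarithmically many epochs only against benchmarks of polylogarithmic operator norm. Whether that many suffice against modules of size $\Theta(v)$ remains open.

## A. Theoretical Proofs

In A.2–A.4 we assume that no pair is listed twice. Repeated observations can be merged by adding their weights and taking the weighted average of their losses. This preserves (1), $L$ and $U$.

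### A.1. Lemma 3.1

Put $r(x,x')=\tanh((U(x')-U(x))/2)$. The acceptance probability is $(1-r)/2$, and the chain is reversible for $\pi\propto e^{-U}$.

For a law $\nu$, and for states $x,x'$ that agree outside site $i$, define

$$\Gamma_i(x,x')=\nu(x)\,Q(x_i,x_i')\,(1-r(x,x')),$$

$$I_i(\nu)=\sum_{x,x'}\Big(\sqrt{\Gamma_i(x,x')}-\sqrt{\Gamma_i(x',x)}\Big)^2.$$

Let $\nu_t$ be the law at time $t$. Let $\Phi(x,x')$ be $\nu_t(x)$ times the jump rate from $x$ to $x'$. Reversibility gives

$$\frac d{dt}\mathrm{KL}(\nu_t\|\pi)=-\frac12\sum_{x,x'}\big(\Phi(x,x')-\Phi(x',x)\big)\ln\frac{\Phi(x,x')}{\Phi(x',x)}\le-q\sum_iI_i(\nu_t).$$

The inequality uses $(s-t)\ln(s/t)\ge4(\sqrt s-\sqrt t)^2$, the symmetry of $P$ and $Q$, and $P\ge qQ$.

Since $|z_e|\le BH$ and $\sum_e\omega_e\le v/2$, the range of $U$ has length at most $\beta nvH$. Hence $\mathrm{KL}(\nu_0\|\pi)\le nv(\ln|\Omega|+\beta H)$. Each $I_i$ is convex, so the time average $\nu$, which is the law of $X$, satisfies

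$$\sum_iI_i(\nu)\le \frac{nv(\ln|\Omega|+\beta H)}{qT}.$$

Setting $\delta_i^2=2I_i(\nu)$ gives (3).

For antisymmetric $G$, write $\Gamma_i^\top(x,x')=\Gamma_i(x',x)$. By Cauchy–Schwarz and the symmetry of $G^2$,

$$\Big|\sum\Gamma_iG\Big|=\frac12\Big|\sum(\Gamma_i-\Gamma_i^\top)G\Big|\le\frac{\sqrt{I_i}}2\Big(\sum\Big(\sqrt{\Gamma_i}+\sqrt{\Gamma_i^\top}\Big)^2G^2\Big)^{1/2}\le\sqrt{I_i}\Big(\sum\Gamma_iG^2\Big)^{1/2}.$$

Since $1-r\le2$, this proves (4). ∎

### A.2. Lemma 4.3

Let $a_u'$ be the position of site $u$ in $X^u$. The energy change

$$\Delta_u=U(X^u)-U(X)=\beta\sum_{e=\{u,w\}}\omega_e\big(W_e(a_u,a_w)-W_e(a_u',a_w)\big)$$

is antisymmetric, and $|\Delta_u|\le2\beta H$. Apply (4) to it and use $t\tanh(t/2)\ge2\tanh^2(t/2)$. This gives

$$\mathbb E\Delta_u\ge\mathbb E[r_u\Delta_u]-2\beta H\delta_u\ge2\rho_u^2-2\beta H\delta_u .$$

On the other hand, (6) and the first balance condition give

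$$\mathbb E\Delta_u\le\beta\sum_{e=\{u,w\}}\omega_e\,\mathbb E[J_e\kappa(a_u,a_w)]+3\beta\eta .$$

Sum both inequalities over $u$, use $\sum_u\delta_u\le v\delta$, and divide by $2\beta v$. ∎

### A.3. Lemma 4.4

Given $X$, draw all the proposals $a_u'$ independently. Put

$$d_u=\sigma(a_u)-\sigma(a_u'),\qquad \xi_u(X)=\mathbb E[(1-r_u)d_u\mid X].$$

The same average over $a_u'$ defines $\xi_u(x)$ at every state $x$. We have $|d_u|\le2$ and $|\xi_u|\le4$. For a function $F$ of the state, write $\nabla_uF=F(X)-F(X^u)$.

**Step 1: the response of a neighbor.** If $w\ne u$ and $\{u,w\}$ is not observed, then $\nabla_u\xi_w=0$. Now let $e=\{u,w\}$ be observed. For a function $F$ on $\Omega^2$, put

$$\square F=F(a_u,a_w)-F(a_u,a_w')-F(a_u',a_w)+F(a_u',a_w').$$

Let $r_w^u$ be $r_w$ computed from $X^u$ in place of $X$, with the same proposal $a_w'$. Moving $u$ lowers $\Delta_w$ by exactly $\beta\omega_e\square W_e$. By the mean value theorem,

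$$r_w^u-r_w=-\tfrac12\beta\omega_e\,\theta\,\square W_e,\qquad 0\le\theta\le1,\qquad 1-\theta\le|r_w|+|r_w^u|.$$

Here $\theta$ is $1-\tanh^2$ at an intermediate point. Therefore

$$\nabla_u\xi_w=-\tfrac12\beta\omega_e\,\mathbb E[\theta\,d_w\,\square W_e\mid X,a_u'],\qquad|\nabla_u\xi_w|\le4\beta H\omega_e. \tag{7}$$

**Step 2: a covariance inequality.** Write $K_{uw}=\langle\varphi_u,\varphi_w\rangle$, and define

$$Z=\sum_w\xi_w\varphi_w,\qquad Y_u=\langle\varphi_u,Z\rangle=\sum_wK_{uw}\xi_w .$$

Then $\sum_uY_u^2\le\|K\|\,|Z|^2$. By (7), we also have $|\nabla_uY_u|\le R(8+4\beta H)\le12R\beta H$.

Put $G_u=\frac12d_u\,(Y_u(X)+Y_u(X^u))$. Since $|Z|^2=\sum_u\xi_uY_u$,

$$\mathbb E|Z|^2=\frac12\sum_u\mathbb E[(1-r_u)d_u\nabla_uY_u]+\sum_u\mathbb E[(1-r_u)G_u]. \tag{8}$$

The function $G_u$ is antisymmetric, and $|G_u|\le2|Y_u(X)|+12R\beta H$. By (4) and Cauchy–Schwarz, the last sum in (8) is at most

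$$2\delta\sqrt{v\|K\|\,\mathbb E|Z|^2}+12R\beta Hv\delta\le\mathbb E|Z|^2+v\delta^2\|K\|+12R\beta Hv\delta .$$

Cancel $\mathbb E|Z|^2$ from both sides of (8), and expand $\nabla_uY_u$ using (7). Each diagonal term contributes at most $16R$. With

$$M_{uw}=\mathbb E[(1-r_u)\,\theta\,d_ud_w\,\square W_e],$$

we obtain

$$\frac\beta4\sum_u\sum_{e=\{u,w\}}\omega_eK_eM_{uw}\le16Rv+v\delta^2\|K\|+12R\beta Hv\delta. \tag{9}$$

**Step 3: evaluating $M_{uw}$.** Put $\tau_u=\rho_u+\delta_u$. Let $\iota_u$ act on $(X,a_u',a_w')$ by exchanging $a_u$ and $a_u'$, and define $\iota_w$ likewise. For every bounded function $\psi$ of these variables,

$$|\mathbb E\psi-\mathbb E\,\psi\circ\iota_u|\le2\|\psi\|_\infty\tau_u. \tag{10}$$

To see this, average $\psi-\psi\circ\iota_u$ over $a_w'$, whose conditional law is unchanged by $\iota_u$. The result is an antisymmetric function $G(X,X^u)$ with $|G|\le2\|\psi\|_\infty$. By (4),

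$$|\mathbb EG|\le\mathbb E|r_uG|+\delta_u\|G\|_\infty,$$

which proves (10). The same bound holds with $w$ in place of $u$.

Since $r_w^u=r_w\circ\iota_u$, inequality (10) gives $\mathbb E|r_w^u|\le\rho_w+2\tau_u$. Also,

$$|(1-r_u)\theta-1|\le|r_u|+|r_w|+|r_w^u|.$$

Together with (6), these bounds yield

$$M_{uw}=\mathbb E[J_e\,d_ud_w\,\square\kappa]+O\big(H(\tau_u+\tau_w)+\eta\big).$$

Let $\Psi=d_ud_w\,\kappa(a_u',a_w')$. Then

$$d_ud_w\,\square\kappa=\Psi+\Psi\circ\iota_u+\Psi\circ\iota_w+\Psi\circ\iota_u\circ\iota_w.$$

Both exchanges leave $J_e$ unchanged. So (10) gives

$$\mathbb E[J_e\,d_ud_w\,\square\kappa]=4\,\mathbb E[J_e\Psi]+O\big(H(\tau_u+\tau_w)\big).$$

Now condition on $X$ and expand $d_ud_w$ into four terms. In three of them, at least one of $a_u',a_w'$ appears only inside $\kappa$. Each of these has conditional mean at most $\eta$ in absolute value. The fourth term is $\sigma(a_u')\sigma(a_w')\kappa(a_u',a_w')$, whose conditional mean is within $\eta$ of $\lambda$. Hence

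$$M_{uw}=4\lambda\,\mathbb EJ_e+O\big(H(\tau_u+\tau_w)+\eta\big).$$

**Step 4: conclusion.** Substitute this into (9). Using $|K_e|\le R$, the degree bound in (1), and $\sum_u\tau_u\le v(\rho+\delta)$, we get

$$2\lambda\beta vh\le16Rv+v\delta^2\|K\|+O\big(R\beta v\,(H(\rho+\delta)+\eta)\big).$$

Since $\lambda\ge1/2$, the lemma follows. ∎

### A.4. Theorem 4.2

We now display the coordinate index $j$. For every $j$, we have $|\ell_e'(z_e)+J_e^j|\le BH/n$. By convexity,

$$\ell_e(z_e)-\ell_e(K_e)\le\ell_e'(z_e)(z_e-K_e)\le\frac1n\sum_jJ_e^j\big(K_e-B\kappa(X_u^j,X_w^j)\big)+\frac{BH(BH+R)}n .$$

By (5), the last term is at most $2\varepsilon$. Therefore

$$\mathbb E\,L(z(X))-L(K)\le\varepsilon+\frac1n\sum_j(h_j-Bg_j).$$

Since $R\le B$, Lemmas 4.3 and 4.4 give

$$h_j-Bg_j\le\Big(CRH\rho_j-\frac{B\rho_j^2}\beta\Big)+O\Big(\frac R\beta+B\eta+BH\delta_j+\frac{\delta_j^2\|K\|}\beta\Big).$$

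Whatever the value of $\rho_j$, the first bracket is at most $C^2R^2H^2\beta/(4B)=C^2\varepsilon/4$. Also, $R/\beta=B\eta=\varepsilon$.

By (3) and the lower bound on $T$, the average of $\delta_j$ is at most $\sqrt2\,\eta/H$. So the terms $BH\delta_j$ contribute $O(\varepsilon)$. Finally, (3) and $\beta\ge1$ bound the average of $\delta_j^2/\beta$ by $2(\ln|\Omega|+H)/(qT)$. ∎

### A.5. Corollary 4.5

Take $\Omega=\{\pm1\}$, $\kappa(a,c)=ac$, $\sigma(a)=a$, and $P=Q$ uniform. Take $n=B=H=R=q=1$, $\omega_e=1/d$ and $\ell_e(z)=z$. Algorithm 1 is then Glauber dynamics at inverse temperature $\beta/d$, run at half speed. Balance and (6) hold with $\eta=0$, $\lambda=1$ and $J_e=-1$.

The expected fraction of edges cut is $1/2+g$. Let $K=yy^\top$, where $y\in\{\pm1\}^V$ is the given cut. Then $h\ge\gamma$ and $\|K\|=v$.

Take $\beta=C_1/\gamma$. By (3), $\delta^2\le4\beta/T$. If $C_1$ is large, and $T/(v/\gamma+\gamma^{-7})$ is large in terms of $C_1$, Lemma 4.4 forces $\rho\ge\gamma/(2C)$. Lemma 4.3 then gives

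$$g\ge\frac{\gamma^3}{4C^2C_1}-\delta\ge c\gamma^3.$$

This completes the proof. ∎

### A.6. Theorem 4.6

By Theorem 4.2, it suffices to find an $\eta$-balanced $Q$ with $P\ge Q/H$ off the diagonal.

Let $\sigma(a)=(-1)^{a_1}$ and $\lambda=1-2^{-H}$. For uniform $a'$, we have $\mathbb ES(a',c)=\lambda$. Also, $S(a',c)>0$ implies $\sigma(a')=\sigma(c)$. Hence

$$\mathbb E\,\kappa(a',c)=0,\qquad\mathbb E\,\sigma(a')\sigma(c)\kappa(a',c)=\lambda\qquad\text{for all }c. \tag{11}$$

Let $p_{aa'}$ be the probability of the edge $\{a,a'\}$. Define a symmetric matrix $M$ by

$$M(a,a)=2^{-H},\qquad M(a,a')=\frac{\mathbf 1[\{a,a'\}\text{ is an edge}]}{2^H\,p_{aa'}}\quad(a\ne a').$$

Every entry has mean $2^{-H}$. The entries of one row are independent, and the random ones are at most $1/k$. Their variances therefore sum to at most $1/k$.

Put $\zeta=\eta/(4H)$. For $|\psi|\le1$, Bernstein's inequality shows that $\sum_{a'}M(a,a')\psi(a')$ is within $\zeta$ of the uniform mean of $\psi$, except with probability $2e^{-k\zeta^2/3}$. Apply this to every row $a$ and to the $2^{H+1}+1$ functions

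$$1,\qquad\kappa(\cdot,c)/H,\qquad\sigma(\cdot)\sigma(c)\kappa(\cdot,c)/H\qquad(c\in\Omega).$$

Every degree has mean at most $kH/2$, so it exceeds $kH$ with probability at most $e^{-kH/6}$. For $k\ge CH^3/\eta^2$, a union bound shows that all these estimates hold with probability at least $0.99$.

On that event, let $Q$ be $M/(1+\zeta)$ with the missing mass of each row added to the diagonal. It is symmetric and stochastic. Each of its rows is within $3\zeta$ of the corresponding row of $M$ in $\ell_1$. So both identities in (11) hold for $a'\sim Q(a,\cdot)$ with error at most $4\zeta H=\eta$. Averaging the second over its argument $c$ shows that $Q$ is $\eta$-balanced.

Off the diagonal, $Q$ is supported on edges and is at most $1/\min(2^H,k)$. On edges, $P\ge1/\min(2^H,kH)$. Thus $P\ge Q/H$ off the diagonal. ∎

### A.7. Proposition 4.7

The nodes are the triples $(i,s,p)\in\{0,1\}\times\{\pm1\}\times\Omega^n$. Observe every pair of nodes with different $i$, and label it by the product of their signs $s$. Call two such nodes *twins* if they share $s$ and $p$, and observe each twin pair once more. The instance is regular of degree $2|\Omega|^n+1$. Use the losses $\ell_\pm(z)=\ln(1+e^{\mp z})$.

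The matrix $K_{uw}=Rs_us_w$ has loss at most $e^{-R}$ on every observation.

Now embed $(i,s,p)$ at $p$, and move one node to a point $p'$. Apart from the extra twin observation, its total loss is

$$\sum_{p''\in\Omega^n}(\ell_++\ell_-)\big(z(p',p'')\big).$$

This does not depend on $p'$, because coordinatewise XOR with a fixed mask preserves scores and acts transitively. The extra twin loss is uniquely minimized at $p'=p$. So every move strictly increases the loss.

Since $\ell_++\ell_-\ge2\ln2$ and $|\Omega|^n\ge2$, the average loss is at least $\frac45\ln2>\frac12$. ∎

### A.8. Theorem 5.1

The number $v'$ of copies lies in $[v,3v]$. By Chernoff bounds, the following hold except with probability $\varepsilon/(BH)$.

- Every node satisfies $v\mu_u/2\le c_u\le3(1+v\mu_u)$. Each copy then occurs in a fresh pair with probability at most $2/v$.
- No copy occurs in more than $4m/v$ fresh pairs, so (1) holds.

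Let $\mathcal R'$ and $\widehat{\mathcal R}$ be the true and empirical risks on the copies. Lift $K$ to a matrix $K'$ by giving all copies of $u$ the vector $\varphi_u$. Then $\mathbb E\widehat{\mathcal R}(K')=\mathcal R(K)$. On the event above,

$$\|K'\|=\Big\|\sum_uc_u\varphi_u\varphi_u^\top\Big\|\le3\|DKD\|.$$

The training loss is $L=\frac v{4v'}\widehat{\mathcal R}$, and $v/(4v')\ge1/12$. Let $z$ be the scores produced in step 3. On the exceptional event, $\widehat{\mathcal R}(z)-\widehat{\mathcal R}(K')\le2BH$. So Theorem 4.6 gives

$$\mathbb E\,\widehat{\mathcal R}(z)\le\mathcal R(K)+O\big(\varepsilon+H^2\|DKD\|/T\big).$$

Condition on the numbers of copies. Every score matrix lies in the convex hull of at most $2^{Hv'}$ single-tree matrices, whose entries are bounded by $BH$. For the convex hull of $F$ functions bounded by $A$, and for 1-Lipschitz losses, the expected supremum of true risk minus empirical risk is at most $2A\sqrt{2\ln F/m}$. This follows from symmetrization, contraction and Massart's lemma (Shalev-Shwartz & Ben-David, 2014, Chapter 26). Hence

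$$\mathbb E\big[\mathcal R'(z)-\widehat{\mathcal R}(z)\big]\le2BH\sqrt{2Hv'\ln2/m}=O(\varepsilon).$$

The two endpoints of a pair are distinct, and their copies in step 4 are chosen independently. Averaging over that choice gives $\mathbb E\,\mathcal R(z(f))=\mathbb E\,\mathcal R'(z)$, which proves the risk bound.

Finally, $\|DKD\|\le\operatorname{tr}(DKD)\le R\sum_u(1+v\mu_u)=3Rv$. ∎

### A.9. Corollary 5.2

We may assume $\varepsilon\le1/2$. Let $S^*_{uw}$ be the sum of the common prefix lengths of $u$ and $w$ in the unknown trees, and put $R_0=n_0H_0$. By (2), $S^*\in\mathcal K_{R_0}$. There is an integer $\tau\in[0,R_0+1]$ such that a pair is linked exactly when $S^*_{uw}\ge\tau$.

Put $A=2\ln(1/\varepsilon)$ and $z_0=A(R_0+1)$. For labels $y=\pm1$, use the loss $\ln(1+e^{-y(z-z_0)})$, which does not depend on $\tau$. The matrix

$$K=A\big(S^*+(R_0+\tfrac32-\tau)\mathbf 1\mathbf 1^\top\big)$$

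lies in $\mathcal K_R$ for $R=2A(R_0+1)$. It satisfies $y(K_e-z_0)\ge A/2$ on every pair, so $\mathcal R(K)\le\varepsilon$.

Theorem 5.1 with $T=2\beta H^4/\eta^2+H^2Rv/\varepsilon$ gives expected risk $O(\varepsilon)$. Predict a link when $z_e>z_0$, which is a threshold rule on the CT distance. Each mistake has loss at least $\ln2$, so the expected classification error is $O(\varepsilon)$. ∎
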